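# Multi-Stage 3D Shape Recovery in Nearly Linear Time without Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wangni and Lin (2017) gave a geometric error bound for monocular 3D shape recovery with the leaky capped norm regularizer (LCNR). Their bound counts stages, each of which is an exact convex solve. This paper bounds the arithmetic work, for a dictionary of $D$ shapes with $p$ landmarks. There are three results. First, after one offline computation on an arbitrary dictionary, a sufficiently accurate stage takes $\tilde O(pD)$ operations. This is the cost of one gradient up to logarithms, and it involves no condition number. Second, under a one-sided restricted eigenvalue condition, each such stage halves the excess of the error bound over a floor of the best known order. Third, without noise, the same speed holds under the null space property alone. We also show that the usual full-gradient methods cannot match this speed.

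## Introduction

In monocular shape recovery, a dictionary is learned once and then used to explain many images (Zhou et al. 2017). The cost that matters is the cost per image. Theorem 3 of Wangni and Lin (2017) bounds the error of a multi-stage LCNR algorithm by $a^l\mathcal L_0+b/(1-a)$, where $a<1$ and $b$ grows like $\sqrt D$. A later version keeps a $\sqrt D$ term (Wangni et al. 2018). Neither paper bounds the work inside a stage.

Smaller errors are known in sparse regression. Suppose that $s$ coefficients are nonzero and $s_1$ of them are weak. Multi-stage methods reach order $\sigma\sqrt{s+s_1\log D}$ (Zhang 2010). Feng and Zhang (2019) reach $\sigma\sqrt{s+s_1\log(D/s)}$ in polynomial time, using only a restricted eigenvalue condition.

Fast algorithms have needed stronger assumptions: two-sided sparse eigenvalue bounds (Wang, Liu, and Zhang 2014; Fan et al. 2018; Ndaoud 2020), or a reweighting of the measurements with a restricted isometry property (Kelner et al. 2023). Preconditioning cannot always produce a restricted isometry from the null space property (Cahill, Chen, and Wang 2016).

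Under the null space property alone, restarted gradient methods pay for a condition number (Roulet, Boumal, and d'Aspremont 2020). The global rate of reweighted least squares worsens with the dimension (Kümmerle, Mayrink Verdun, and Stöger 2021). The scalar noiseless problem is a linear program, solvable with no offline step in $pD+p^{5/2}$ operations up to logarithms (van den Brand et al. 2021). That bound is nearly linear only for $D\gtrsim p^{3/2}$, and it does not cover the spectral norms used in shape recovery.

We obtain an error of the order found by Feng and Zhang from logarithmically many stages of cost $\tilde O(pD)$. The work per image does not depend on the sparsity, on the restricted eigenvalue, or on the correlation between shapes. To our knowledge this guarantee is new even for scalar coefficients.

The method combines known tools. Ellipsoidal rounding followed by smoothing is due to Nesterov (2008), whose method needs about $\sqrt p$ full gradients for constant relative accuracy. We use sampled gradients in $\ell_1$ geometry instead, as has been done for matrix games (Clarkson, Hazan, and Woodruff 2012; Carmon et al. 2019) and for sparse estimation from streams (Agarwal, Negahban, and Wainwright 2012). The main observation is that a stage only needs an objective gap proportional to its distance from the truth. After rounding, $\tilde O(p)$ sampled steps achieve that gap for every dictionary.

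## Leaky Capped $\ell_1$ Norm

For $0\le\beta\le\alpha$ and $\tau>0$, the LCNR of Wangni and Lin is
$$H(c)=\alpha\sum_i\min(|c_i|,\tau)+\beta\sum_i\max(|c_i|,\tau).$$
A stage replaces $H$ by $\sum_i\lambda_i|c_i|$. The weight $\lambda_i$ is $\beta$ if the previous estimate has $|c_i|>\tau$, and $\alpha$ otherwise.

We keep this rule. In the early stages we multiply $\alpha,\beta,\tau$ by a common factor that decreases to one, as in continuation methods (Wang, Liu, and Zhang 2014).

## Monocular 3D Shape Recovery

The dictionary consists of nonzero shapes $B_1,\dots,B_D\in\mathbb R^{3\times p}$, with $D\ge2$, stacked as $B\in\mathbb R^{3D\times p}$. For $M=(M_1,\dots,M_D)$ with $M_i\in\mathbb R^{2\times3}$, we have $MB=\sum_iM_iB_i$. The observation is
$$Y=\bar MB+\delta .$$

We write $\|\cdot\|_2$, $\|\cdot\|_\star$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, and $\|\cdot\|_{\ell_q}$ for entrywise norms. Set
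$$|W|_1=\sum_i\|W_i\|_2,\qquad |W|_2=\Big(\sum_i\|W_i\|_2^2\Big)^{1/2}.$$
The matrix $W_{\mathcal U}$ keeps the blocks indexed by $\mathcal U$ and sets the others to zero.

Following the relaxation of Zhou et al. (2017), the stage objective is
$$F_\lambda(M)=f(M)+H_\lambda(M),\qquad H_\lambda(M)=\sum_i\lambda_i\|M_i\|_2 .$$
We treat two losses together. For $\theta=1$, the loss is $f(M)=\frac12\|Y-MB\|_F^2$. For $\theta=0$, it is zero if $MB=Y$ and infinite otherwise, and we require $Y$ to have its rows in the row space of $B$.

**Offline step.** We may assume that $B$ has rank $p$. Otherwise we pass to an orthonormal basis of its row space, which changes $f$ by a constant. We compute a probability vector $w$ such that
$$Q=\sum_iw_iB_i^TB_i\succ0,\qquad \operatorname{tr}(B_iQ^{-1}B_i^T)\le2p\quad\text{for all }i.\tag{1}$$
We then rotate the $p$ coordinates to make $Q$ diagonal. The stored data have size $O(pD)$, and transforming an image costs $O(pD)$.

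**Stage routine.** The inputs are weights $\lambda_i\in[0,\alpha]$ with $\alpha>0$, a center $C$, a radius $r>0$ and an accuracy $\varepsilon\in(0,1]$. Put $\mu=\varepsilon r/\alpha$ and $K=(\theta I+\mu Q)^{-1}$. The routine approximately minimizes
$$G(M)=\tfrac12\|(Y-MB)K^{1/2}\|_F^2+H_\lambda(M)\tag{2}$$
by the method of Lemma 2 below. It returns $M+X$, where
$$X_i=\mu w_i(Y-MB)KB_i^T.\tag{3}$$

---

**Algorithm 1** Multi-stage LCNR with sampled stages ($\theta=1$)

**Input:** $\alpha,\beta,\tau,\varepsilon$, an amplitude bound $R$, a sparsity bound $k$ (by default $k=p$), and a number of stages $L$.

Set $M^0=0$. For $l=0,\dots,L-1$:

1. Set $(\alpha_l,\beta_l,\tau_l)=\max(1,2^{1-l}R/\tau)\cdot(\alpha,\beta,\tau)$.
2. Set $\lambda_i=\beta_l$ if $\|M_i^l\|_2>\tau_l$, and $\lambda_i=\alpha_l$ otherwise.
3. For each integer $0\le j\le\log_2(32k/\varepsilon)$, run the stage routine with weight bound $\alpha_l$, center $M^l$, radius $2^{3-j}k\tau_l$ and accuracy $\varepsilon/128$.
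4. Let $M^{l+1}$ be the output with the smallest $F_\lambda$.

---

We count operations in real arithmetic. A power, a logarithm or the SVD of a $2\times3$ block costs $O(1)$, and an offline eigendecomposition costs $O(p^3)$. The notation $\tilde O(x)$ hides a fixed power of $\log(xL/\eta)$, where $\eta\in(0,1)$ is the failure parameter and $L=1$ for a single call.

### Theoretical Analysis

Let $\mathcal E=\{i:\bar M_i\ne0\}$, $s=|\mathcal E|\ge1$ and $\phi=\max_i\|B_i\|_2$. As in Wangni and Lin (2017), the error is $\mathcal L_l=|M^l-\bar M|_2$.

**Assumption 1** *There is $\kappa>0$ such that $\|WB\|_F\ge\kappa|W|_2$ whenever $|W|_1\le8\sqrt s\,|W|_2$.*

**Remark 1** *This is a block form of the strong restricted eigenvalue condition (Bellec, Lecué, and Tsybakov 2018). It implies $\kappa\le\phi$ and $s\le p$. Wangni and Lin assume a lower bound for each shape separately, and then use $\sum_i\|W_iB_i\|_F^2\le\|WB\|_F^2$. These two inequalities can hold for all $W$ only if $3D\le p$. Assumption 1 asks for their consequence only on a cone, so it allows over-complete dictionaries.*

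We first analyze one stage. This part does not use Assumption 1. The first lemma extends an argument of Cohen et al. (2019) to blocks.

**Lemma 1** *Weights satisfying (1) can be computed in $O(p^2D\log D)$ operations.*

**Proof.** For positive $w$, let $Q(w)=\sum_iw_iB_i^TB_i$ and $\pi_i(w)=\operatorname{tr}(B_iQ(w)^{-1}B_i^T)$. Start from $w_i^0=1/D$ and set $w_i^{t+1}=w_i^t\pi_i(w^t)/p$. Since $\sum_iw_i\pi_i(w)=p$, every $w^t$ is a positive probability vector.

For a vector $v\ne0$, the function
$$1/(v^TQ(w)^{-1}v)=\min_{v^Tu=1}u^TQ(w)u$$
is positive and concave in $w$. Hence $v^TQ(w)^{-1}v$ is log-convex. So is $\pi_i$, which is a sum of such functions.

Let $w$ be the average of $w^0,\dots,w^{m-1}$, with $m=\lceil\log_2D\rceil$. Jensen's inequality and telescoping give
$$\ln\frac{\pi_i(w)}p\le\frac1m\ln\frac{w_i^m}{w_i^0}\le\frac{\ln D}m\le\ln2 .$$
Each iteration costs $O(p^2D)$. ∎

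The next lemma uses the randomized Hadamard transform (Ailon and Chazelle 2009), dual averaging (Nesterov 2009) and variance reduction (Johnson and Zhang 2013).

**Lemma 2** *Let $A\in\mathbb R^{3D\times p}$ have blocks with $\|A_i\|_F^2\le\Lambda$. Let $G(M)=\frac12\|Y'-MA\|_F^2+H_\lambda(M)$, with $\lambda_i\in[0,\alpha]$. Given $C$ and $r,\xi>0$, one can find $M$ such that, with probability at least $1-\eta$,*
$$G(M)\le\min_{|N-C|_1\le r}G(N)+\xi .$$
*The cost is $\tilde O\big((p+\Lambda r^2/\xi+\alpha^2r^2/\xi^2)D\big)$.*

**Proof.** *Flattening.* Pad $A$ and $Y'$ with zero columns up to a power of two $n\in[p,2p)$. Multiply both on the right by a diagonal matrix of random signs, and then by the orthogonal Hadamard matrix. This costs $O(pD\log 2p)$ and preserves $G$ and each $\|A_i\|_F$. By Hoeffding's inequality and a union bound over the $3Dn$ entries, with probability at least $3/4$,
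$$n\|A\|_{\ell_\infty}^2\le\Lambda':=2\Lambda\ln(24Dn).\tag{4}$$
Condition on this event, and let $a_1,\dots,a_n$ be the columns of $A$.

*Geometry.* Put $d=6D$ and $q=1+1/\ln d$. The dual exponent is $q^*=1+\ln d$, so $d^{1/q^*}\le e$. The ball $\mathcal B=\{W:\|W\|_{\ell_q}\le4r\}$ therefore satisfies
$$\{|W|_1\le r\}\subseteq\mathcal B\subseteq\{|W|_1\le11r\}.$$

The function $\psi(W)=\frac{\ln d}2\|W\|_{\ell_q}^2$ is $1$-strongly convex in the $\ell_q$ norm (Ball, Carlen, and Lieb 1994). On $\mathcal B$ it is at most $\Omega=8r^2\ln d$. Define
$$\Psi(v)=\max_{W\in\mathcal B}\{\langle v,W\rangle-\psi(W)\}.$$
By the duality between strong convexity and smoothness, $\nabla\Psi(v)$ is the maximizer, and
$$\Psi(v+g)\le\Psi(v)+\langle g,\nabla\Psi(v)\rangle+\tfrac12\|g\|_{\ell_{q^*}}^2.\tag{5}$$
The maximizer has direction $\operatorname{sign}(v)|v|^{q^*-1}$ and $\ell_q$ length $\min(4r,\|v\|_{\ell_{q^*}}/\ln d)$, so it costs $O(D)$.

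Let $W^*$ minimize $G(C+W)$ on $\mathcal B$, and put $\Delta(W)=G(C+W)-G(C+W^*)$. Subtracting $\frac12\|(W-W^*)A\|_F^2$ from $\Delta$ leaves a convex function with the same directional derivatives at $W^*$. Thus
$$\tfrac12\|(W-W^*)A\|_F^2\le\Delta(W)\qquad\text{for }W\in\mathcal B.\tag{6}$$

*One epoch.* Let $\varphi(W)=\frac12\|Y'-(C+W)A\|_F^2$. Fix an anchor $\tilde W\in\mathcal B$, compute $c=\nabla\varphi(\tilde W)$, and set
$$h=\min\Big\{\frac1{150\Lambda'},\frac{\xi}{160\alpha^2}\Big\},\qquad T=\Big\lceil\frac{20\Omega}{h\xi}\Big\rceil,\qquad v_0=0 .$$
For $t=1,\dots,T$, draw a fresh uniform index $j\le n$ and compute
$$W_t=\nabla\Psi(v_{t-1}-hc),\qquad g_t=n(W_t-\tilde W)a_ja_j^T+\Gamma_t,\qquad v_t=v_{t-1}-h(c+g_t).$$
Here $\Gamma_t\in\partial H_\lambda(C+W_t)$, so $\|\Gamma_t\|_{\ell_\infty}\le\alpha$. Each step costs $O(D)$.

Convexity gives $\Psi(v_{t-1}-hc)\le\Psi(v_{t-1})-h\langle c,W_t\rangle$. Combine this with (5) and sum over $t$. Since $\Psi(0)=0$ and $\Psi(v_T)\ge\langle v_T,W^*\rangle-\Omega$, we obtain
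$$\sum_t\langle c+g_t,W_t-W^*\rangle\le\frac\Omega h+\frac h2\sum_t\|g_t\|_{\ell_{q^*}}^2.\tag{7}$$
Given the past, the mean of $c+g_t$ is a subgradient of $\Delta$ at $W_t$. By (4) and (6), the conditional second moment satisfies
$$\tfrac12\mathbb E\|g_t\|_{\ell_{q^*}}^2\le e^2\big(\alpha^2+\Lambda'\|(W_t-\tilde W)A\|_F^2\big)\le8\alpha^2+30\Lambda'\big(\Delta(W_t)+\Delta(\tilde W)\big).$$
Let $\bar\Delta=T^{-1}\sum_t\mathbb E\Delta(W_t)$. Then (7) gives $\bar\Delta\le\xi/10+(\bar\Delta+\Delta(\tilde W))/5$. We take the average of the $W_t$ as the next anchor. By convexity its expected gap is at most
$$\bar\Delta\le\xi/8+\Delta(\tilde W)/4.\tag{8}$$

*Repetition.* Let the first anchor minimize $\langle\nabla\varphi(0),W\rangle$ on $\mathcal B$, which also has a closed form. Its gap is at most
$$\tfrac12\|\tilde WA\|_F^2+\alpha|\tilde W-W^*|_1\le61\Lambda r^2+22\alpha r .$$
By (8), after $O(\log(2+(\Lambda r^2+\alpha r)/\xi))$ epochs the expected gap is at most $\xi/4$. By Markov's inequality and the probability of (4), the point $M=C+\tilde W$ succeeds with probability at least $1/2$. Repeat the whole procedure $\lceil\log_2(1/\eta)\rceil$ times and keep the smallest $G$. An epoch costs $O((p+T)D)$, which gives the stated total. ∎

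**Theorem 3** *For every dictionary, the stage routine uses $\tilde O(pD/\varepsilon^2)$ operations. With probability at least $1-\eta$, its output $M^+$ satisfies*
$$F_\lambda(M^+)\le F_\lambda(N)+\varepsilon\alpha r\qquad\text{whenever }|N-C|_1\le r.\tag{9}$$
*For $\theta=1$, the bound (9) can also be met with no offline step, at cost $\tilde O\big((p+\phi^2r/\alpha)D/\varepsilon^2\big)$.*

**Proof.** Apply Lemma 2 to (2), with $A=BK^{1/2}$ and $\xi=\varepsilon\alpha r/2$. Since $K$ is diagonal, forming $A$ costs $O(pD)$. By (1) we may take $\Lambda=2p/\mu$. Then
$$\Lambda r^2/\xi=4p/\varepsilon^2,\qquad \alpha^2r^2/\xi^2=4/\varepsilon^2,$$
which proves the cost bound.

Let $M$ be the point found. Put $u=(Y-MB)K$ and $y=(\sum_iw_i\|uB_i^T\|_F^2)^{1/2}$. From (3) we have $XB=\mu uQ$, and therefore
$$Y-(M+X)B=\theta u,\qquad |X|_1\le\mu y,\qquad G(M)=\tfrac\theta2\|u\|_F^2+\tfrac\mu2y^2+H_\lambda(M).$$
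The middle inequality is Cauchy–Schwarz with $\sum_iw_i=1$. Since $\alpha y\le(y^2+\alpha^2)/2$,
$$F_\lambda(M+X)\le\tfrac\theta2\|u\|_F^2+H_\lambda(M)+\alpha\mu y\le G(M)+\tfrac12\mu\alpha^2 .$$
We also have $G\le F_\lambda$. For $\theta=1$ this follows from $K\preceq I$, and for $\theta=0$ the two agree on feasible points. As $\xi+\mu\alpha^2/2=\varepsilon\alpha r$, we obtain (9).

For the last claim, apply Lemma 2 directly with $A=B$, $\Lambda=3\phi^2$ and $\xi=\varepsilon\alpha r$. ∎

We now prove the main theorem. The count of misclassified blocks follows Zhang (2010). The additional task is to show that the contraction survives the slack in (9).

**Theorem 4** *Let Assumption 1 hold, and let the entries of $\delta$ be independent $\mathcal N(0,\sigma^2)$ variables. Choose $\alpha>0$ and the other parameters so that*
$$\alpha\ge4\sigma\phi\Big(\sqrt3+\sqrt{\ln\tfrac D{s\eta}}\Big),\qquad0\le\beta\le\alpha,\qquad\tau=\frac{64\alpha}{\kappa^2},$$
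*with $\varepsilon\in(0,1]$, $R\ge\max_i\|\bar M_i\|_2$ and $s\le k\le p$. Let $s_1$ be the number of $i\in\mathcal E$ with $\|\bar M_i\|_2<2\tau$, and set*
$$b=\frac{(8\sigma\phi+4\beta+\varepsilon\alpha)\sqrt s+4\alpha\sqrt{s_1}}{\kappa^2}+\frac{2\sigma\big(\sqrt{6s}+\sqrt{2\ln(1/\eta)}\big)}{\kappa}.$$
*Run Algorithm 1 with failure parameter $\eta/L$ in each call. With probability at least $1-3\eta$,*
$$\mathcal L_l\le2^{-l}\sqrt s\,R+2b\qquad\text{for }0\le l\le L.\tag{10}$$
*Each stage costs $\tilde O(pD/\varepsilon^2)$. With no offline step, (10) holds at cost $\tilde O\big((p+k\phi^2/\kappa^2)D/\varepsilon^2\big)$ per stage.*

**Proof.** A stage makes $O(\log(2k/\varepsilon))$ calls, each with $r/\alpha_l\le512k/\kappa^2$. Both cost bounds thus follow from Theorem 3.

*Noise.* Let $P$ be the orthogonal projector onto the span of the rows of the $B_i$ with $i\in\mathcal E$. Define
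$$\nu=\|\delta P\|_F,\qquad z_i=\|\delta(I-P)B_i^T\|_\star,\qquad Z^2=\sum_{i\notin\mathcal E}(z_i-\alpha/2)_+^2 .$$
The variable $\|\delta(I-P)B_i^T\|_F$ has mean at most $\sqrt6\sigma\phi$ and is $\phi$-Lipschitz in $\delta$. Gaussian concentration gives
$$\Pr\big(z_i>\sqrt2\sigma\phi(\sqrt6+t)\big)\le e^{-t^2/2}.$$
With $t_0^2=2\ln(D/(s\eta))$, the choice of $\alpha$ yields
$$\mathbb E(z_i-\alpha/2)_+^2\le2\sigma^2\phi^2\int_0^\infty2t\,e^{-(t_0^2+t^2)/2}\,dt=4\sigma^2\phi^2s\eta/D .$$
Apply Markov's inequality to $Z^2$, and Gaussian concentration to $\nu$, which involves at most $6s$ dimensions. With probability at least $1-2\eta$,
$$Z\le2\sigma\phi\sqrt s\le\frac{\alpha\sqrt s}2,\qquad\nu\le\sigma\big(\sqrt{6s}+\sqrt{2\ln(1/\eta)}\big)\le\frac{\alpha\sqrt s}\kappa.\tag{11}$$
We work on this event.

*Induction.* Define
$$\|W\|=\max\Big\{|W|_2,\frac{|W|_1}{8\sqrt s}\Big\},\qquad d_l=2^{-l}\sqrt s\,R+2b .$$
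We show that $\|M^l-\bar M\|\le d_l$, which implies (10). This holds for $l=0$, and $d_{l+1}=d_l/2+b$.

The right-hand inequalities in (11) give $b\le13\alpha\sqrt s/\kappa^2$. Also $b\ge\varepsilon\alpha\sqrt s/\kappa^2$. Since $\tau_l=\max(\tau,2^{1-l}R)$,
$$\varepsilon\sqrt s\,\tau_l/32\le d_l\le\sqrt s\,\tau_l.\tag{12}$$

Assume the claim for $l$. By (12), one of the radii in step 3 lies in $[8\sqrt s\,d_l,16\sqrt s\,d_l]$. This radius is at least $|M^l-\bar M|_1$. The $L$ calls selected in this way all succeed with probability at least $1-\eta$. By (9) and step 4,
$$F_\lambda(M^{l+1})\le F_\lambda(\bar M)+\zeta,\qquad\zeta=\varepsilon\alpha_l\sqrt s\,d_l/8.\tag{13}$$

Put $W=M^{l+1}-\bar M$ and $x=\|WB\|_F$. Let
$$\mathcal T=\{i\notin\mathcal E:\|M_i^l\|_2>\tau_l\},\qquad\mathcal U=\mathcal E\cup\mathcal T .$$
By (12), $|\mathcal T|\le d_l^2/\tau_l^2\le s$. Splitting $\delta$ along $P$ gives
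$$\langle\delta,WB\rangle\le\nu x+\sum_{i\notin\mathcal E}z_i\|W_i\|_2\le\frac{x^2}4+\nu^2+\frac{\alpha_l}2|W_{\mathcal E^c}|_1+Z|W|_2 .$$
Expand (13), insert this bound, and use the triangle inequality on $\mathcal E$. Since $\lambda_i=\alpha_l$ outside $\mathcal U$,
$$\frac{x^2}4+\frac{\alpha_l}2|W_{\mathcal U^c}|_1\le\omega|W|_2+\nu^2+\zeta,\tag{14}$$
where
$$\omega=Z+\Big(\sum_{i\in\mathcal E}\lambda_i^2+\alpha_l^2|\mathcal T|\Big)^{1/2}\le2\alpha_l\sqrt s .$$

Suppose first that $|W|_1\le8\sqrt s\,|W|_2$. Then $\|W\|=|W|_2$ and $x\ge\kappa\|W\|$. Solving the quadratic inequality (14) gives
$$\|W\|\le\frac{4\omega}{\kappa^2}+\frac{2\nu}\kappa+\frac{2\sqrt\zeta}\kappa,\qquad\text{where}\quad\frac{2\sqrt\zeta}\kappa\le\frac{d_l}8+\frac{\varepsilon\alpha_l\sqrt s}{\kappa^2}.$$

Otherwise $|W|_1=8\sqrt s\,\|W\|$, so $|W_{\mathcal U^c}|_1\ge(8-\sqrt2)\sqrt s\,\|W\|$. Then (14) gives $\alpha_l\sqrt s\,\|W\|\le\nu^2+\zeta$. By (11), $\|W\|\le\nu/\kappa+d_l/8$.

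In both cases,
$$\|W\|\le\frac{d_l}8+\frac{4\omega+\varepsilon\alpha_l\sqrt s}{\kappa^2}+\frac{2\nu}\kappa.\tag{15}$$

*Early stages.* If $\tau_l>\tau$, then $d_l\ge\sqrt s\,\tau_l/2$. The last two terms of (15) total at most
$$11\alpha_l\sqrt s/\kappa^2=11\sqrt s\,\tau_l/64\le3d_l/8 .$$
Hence $\|W\|\le d_l/2\le d_{l+1}$.

*Late stages.* If $\tau_l=\tau$, let $\mathcal T'=\{i:\|\bar M_i\|_2\ge2\tau,\ \|M_i^l\|_2\le\tau\}$. Every block in $\mathcal T\cup\mathcal T'$ has error at least $\tau$, so $|\mathcal T|+|\mathcal T'|\le d_l^2/\tau^2$. Within $\mathcal E$, at most $s_1+|\mathcal T'|$ weights differ from $\beta$. Therefore
$$\omega\le Z+\beta\sqrt s+\alpha\sqrt{s_1}+\alpha d_l/\tau .$$
Now (11) and (15) give $\|W\|\le d_l/8+d_l/16+b\le d_{l+1}$. ∎

**Remark 2** *For $\sigma>0$, take the smallest allowed $\alpha$, any $\beta\le\sigma\phi$, and $\varepsilon=\sigma\phi/\alpha$. Then $\varepsilon^{-2}$ is logarithmic. After $O(\log(2+\phi R/\sigma))$ stages, each of cost $\tilde O(pD)$, the error is*
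$$O\Big(\frac{\sigma\phi}{\kappa^2}\sqrt{s+\ln\tfrac1\eta+s_1\ln\tfrac{eD}{s\eta}}\Big).$$
*Neither the number of stages nor their cost involves $\kappa$. The $\sqrt D$ in the floor of Wangni and Lin is gone, and for $s_1=0$ the error does not depend on $D$ at all. If $k\phi^2/\kappa^2=O(p)$, the time is nearly linear even without the offline step.*

## Exact Recovery without Noise

Without noise, no eigenvalue condition is needed. It suffices that the convex relaxation recover $\bar M$ with a margin $\gamma\in(0,1]$:
$$|\bar M+V|_1\ge|\bar M|_1+\gamma|V|_1\qquad\text{whenever }VB=0.\tag{16}$$
The null space property asks that $|V_{\mathcal E}|_1\le\rho|V_{\mathcal E^c}|_1$ whenever $VB=0$, for some $\rho<1$. It is the standard necessary and sufficient condition for the relaxation to recover every signal supported in $\mathcal E$. By the triangle inequality it implies (16) with $\gamma=(1-\rho)/(1+\rho)$.

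**Theorem 5** *Let $Y=\bar MB$, and let (16) hold for a given $\gamma$. After the offline step, $L$ stages of cost $\tilde O(pD/\gamma^2)$ each produce $M^L$ such that, with probability at least $1-\eta$,*
$$|M^L-\bar M|_1\le2^{-L}\sqrt{2p}\,|\bar M|_1 .$$

**Proof.** Let $r_0=\|YQ^{-1/2}\|_F$. By (1), $r_0\le\sqrt{2p}\,|\bar M|_1$. The blocks $X_i=w_iYQ^{-1}B_i^T$ satisfy $XB=Y$ and $|X|_1\le r_0$. Hence (16) gives $|\bar M|_1\le r_0$.

Start from $M^0=0$, and suppose that $|M^l-\bar M|_1\le r_l:=2^{-l}r_0$. Apply Theorem 3 with $\theta=0$, $\lambda_i=\alpha=1$, center $M^l$, radius $r_l$, accuracy $\gamma/2$ and failure parameter $\eta/L$. The output satisfies
$$M^{l+1}B=Y,\qquad|M^{l+1}|_1\le|\bar M|_1+\gamma r_l/2 .$$
By (16), $|M^{l+1}-\bar M|_1\le r_l/2$. Induction and a union bound finish the proof. ∎

This bound depends on the dictionary only through its dimensions and its null space. No singular value of $B$ appears, even inside a logarithm.

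## Comparison with Gradient Methods

Call a method *zero-respecting* if it starts at $0$ and makes a block nonzero only after the loss gradient has been nonzero on that block. This covers proximal gradient descent with any momentum, continuation or reweighting, as well as iterative hard thresholding. The next example adapts the chain construction of Nesterov (2004).

**Proposition 6** *Let $m\ge2$ and $n\ge1$ be integers, and let $0<\kappa\le1$ satisfy $\kappa^2m^2\le n$. There is a noiseless instance with $s=mn$ and $\phi^2\le3$ that satisfies Assumption 1 with this $\kappa$. On it, every zero-respecting method using at most $m/2$ gradients has error at least $|\bar M|_2/3$.*

**Proof.** Take $D=s$ and split the indices into $m$ groups of size $n$. For $x\in\mathbb R^s$ with group sums $u_1,\dots,u_m$, define $\Sigma$ by
$$x^T\Sigma x=\kappa^2\|x\|_{\ell_2}^2+\sum_{j<m}(u_{j+1}-u_j)^2 .$$
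Let $B=\Sigma^{1/2}\otimes I_3$. Since $\Sigma\succeq\kappa^2I$ and $\Sigma_{ii}\le3$, the dictionary has the stated properties.

Set $c_m=1$ and $c_{j-1}=c_j+(\kappa^2/n)\sum_{i\ge j}c_i$. Then $c_1-1\le\kappa^2m^2c_1/(2n)\le c_1/2$, so every $c_j$ lies in $[1,2]$. Let $\bar x$ equal $c_j$ on group $j$, and put $\bar M_i=\bar x_i\,[I_2\ \ 0]$. The recursion says that $\Sigma\bar x$ vanishes outside the first group.

Block $i$ of the gradient is $\sum_{i'}\Sigma_{ii'}(M_{i'}-\bar M_{i'})$, and $\Sigma$ links only equal or adjacent groups. After $t$ gradients, only the first $t$ groups can therefore be nonzero. For $t\le m/2$ the error is at least $\sqrt{s/2}$, while $|\bar M|_2\le2\sqrt s$. ∎

With $n=m^2$ and $\kappa=1$, these methods need $\Omega(s^{1/3})$ gradients to reduce the error by a factor of three. Theorem 4 does so with the work of polylogarithmically many dense gradients and no offline step. With $n=1$ and $\kappa=1/s$, they need $\Omega(s)$ gradients, while our cost after the offline step remains $\tilde O(pD)$.

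## Conclusion

The geometric convergence of multi-stage LCNR can be obtained with stages of nearly linear cost, whatever the conditioning of the dictionary. The order of the error floor was known in sparse regression. The new result is the running time under one-sided or null space assumptions. The condition-free bounds require an offline step of cost $O(p^2D\log D)$ and are stated in real arithmetic. They concern the randomized solver given here, not the ADMM solver of Wangni and Lin. The constants are not optimized, and we make no empirical claim.
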